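# Offline Reinforcement Learning: The Complexity of Logging under State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Rakhlin, Sekhari and Wei (2024) showed that, under value function realizability alone, the cost of offline policy evaluation is set by the aggregated concentrability coefficient. A logging policy with good ordinary coverage can make this coefficient exponential in the horizon $H$. We ask whether the data collector can avoid this by choosing the logging policy well. For an aggregation with $N$ cells and $A$ actions, we prove four results.

1. In every MDP, some logging policy has aggregated concentrability at most $2NA$, simultaneously for all target policies that are constant on cells.
2. When the MDP is given explicitly, finding such a policy is as hard as finding a Nash equilibrium. It remains PPAD-hard if the bound is relaxed by a factor $2^{H^{0.99}}$. For standard concentrability, the same task is a linear program.
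3. When the MDP is unknown, finding such a policy takes $2^{\Omega(H^{1/4})}$ episodes, even with unlimited computation and adaptivity.
4. Both barriers come from requiring the data to be admissible. A collector who may discard transitions attains coefficient $NA$ with polynomial time and polynomially many episodes.

## 1 Introduction

Guarantees in offline reinforcement learning (RL) assume that the data covers the policies of interest. For the standard concentrability coefficient, there is a well-developed theory of how to meet this assumption. The best logging policy for a known MDP solves a linear program. For an unknown tabular MDP, reward-free exploration finds a good one with polynomially many episodes (Jin et al., 2020). These methods rely on a convexity property: a mixture of logging policies covers whatever its components cover.

Without Bellman completeness, standard concentrability is not enough (Foster et al., 2022). Jia et al. (2024) identified its replacement. One merges the states that the function class cannot tell apart, averages their transitions with weights taken from the data, and measures concentrability in the resulting *aggregated* model. In their main example, one logging policy has standard coefficient $O(H^3)$ and aggregated coefficient $2^{\Omega(H)}$. The data distribution is an input to their theory, which leaves a question about its source:

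> *Does some logging policy always have small aggregated concentrability, and can the data collector find it?*

The logging policy now has two roles. It determines which cells are covered, and it determines the model in which coverage is judged. Changing the policy to cover one cell can open a spurious path to another.

We show that a good logging policy always exists and that finding one is intractable. Existence follows from a fixed point argument (Theorem 1). Our main contribution is a converse. We turn any game with binary actions into a transition model in which every reasonably good logging policy contains an approximate equilibrium (Theorem 2). This holds even for loggers that see the true state, use the whole history, or mix many policies.

Two lower bounds follow. For a known model, the problem is PPAD-hard, even with two actions, at most two states per cell, and a uniform logger whose standard concentrability is at most $6$ (Theorem 3). For an unknown model, it needs $2^{\Omega(H^{1/4})}$ episodes (Theorem 4).

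In contrast, the problem takes polynomial time and polynomially many episodes once the collector may take each cell's transitions from a different policy (Theorem 5). Admissible data is usually regarded as the benign case for the evaluator. For the collector, it is the hard case.

## 2 Preliminaries

### 2.1 Markov Transition Model

A Markov Transition Model $M=(\mathcal X,\mathcal A,T,H,\rho)$ is an MDP without rewards. It has a finite layered state space $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_H$, a set of $A=|\mathcal A|$ actions, a kernel $T$ from each layer to the next, and an initial distribution $\rho$. Policies may be randomized and history-dependent unless we call them Markov. We write $d_h^\pi(x,a)$ for the probability that $\pi$ visits $(x,a)$ in layer $h$.

An aggregation $\Phi=\Phi_1\cup\dots\cup\Phi_H$ partitions each layer into *cells*, and $N$ is the total number of cells. The *target policies* are the deterministic Markov policies that are constant on cells. We denote them by $\Pi_\Phi$.

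### 2.2 Offline Data and Concentrability

A data distribution is a sequence $\mu=(\mu_h)_{h\le H}$ with $\mu_h\in\Delta(\mathcal X_h\times\mathcal A)$. We use two of the data models of Jia et al. (2024).

- **General data:** $\mu$ is unrestricted.
- **Admissible data:** $\mu=d^{\pi_b}$ for some logging policy $\pi_b$.

The standard concentrability over all policies is
$$\mathsf C(\mu)=\max_{\pi,h,x,a}\ d_h^\pi(x,a)/\mu_h(x,a).$$

Let $\mu_h(\phi,a)=\sum_{x\in\phi}\mu_h(x,a)$. The *aggregated model* $\bar M(\mu)$ has the cells as its states, initial distribution $\rho(\phi)$, and kernel
$$\bar T(\phi'\mid\phi,a)=\sum_{x\in\phi}\frac{\mu_h(x,a)}{\mu_h(\phi,a)}\,T(\phi'\mid x,a).$$
If $\mu_h(\phi,a)=0$, we weight the states of $\phi$ equally. Any other weights would serve. Let $\bar d^\pi$ denote occupancy measures in $\bar M(\mu)$.

**Definition 1 (Aggregated concentrability; Jia et al., 2024).** For $\pi\in\Pi_\Phi$ and $\varepsilon\in(0,1)$,
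$$\bar{\mathsf C}_\varepsilon(\mu,\pi)=\max_h\ \max\left\{\frac{\sum_{\phi\in\mathcal I}\bar d_h^\pi(\phi)}{\sum_{\phi\in\mathcal I}\mu_h(\phi,\pi(\phi))}\ :\ \mathcal I\subseteq\Phi_h,\ \sum_{\phi\in\mathcal I}\bar d_h^\pi(\phi)\ge\varepsilon\right\}.$$

Jia et al. convert any tuple $(M,\Phi,\mu,\pi)$ into realizable evaluation problems whose sample complexity grows with this coefficient. They also give upper bounds that are polynomial in it. These results motivate the problem below, but our proofs do not use them.

### 2.3 Logging Problem

The collector knows $\Phi$. The target policy is chosen after the data has been logged. The collector therefore seeks a policy $\pi_b$ for which
$$\bar{\mathsf C}_\varepsilon(d^{\pi_b}):=\max_{\pi\in\Pi_\Phi}\bar{\mathsf C}_\varepsilon(d^{\pi_b},\pi)$$
is small. This quantity is nonincreasing in $\varepsilon$, so our lower bounds at $\varepsilon=1/2$ also hold for all smaller $\varepsilon$.

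## 3 Logging as an Equilibrium Problem

### 3.1 Does a Good Logging Policy Exist?

A target policy in $\bar M(\mu)$ can reach, with constant probability, cells that every real policy reaches with exponentially small probability. No logger can cover such cells. A good logger must instead induce an aggregated model in which they are hard to reach. This is always possible.

**Theorem 1.** *For every $M$ and $\Phi$, there is a randomized Markov policy $\pi_b$, constant on cells, such that $\mu=d^{\pi_b}$ satisfies*
$$\sum_{h}\sum_{\phi\in\Phi_h,\,a\in\mathcal A}\frac{\bar d_h^\pi(\phi,a)}{\mu_h(\phi,a)}\le 2NA\qquad\text{for all }\pi\in\Pi_\Phi,\tag{1}$$
*where $0/0=0$. In particular, $\bar{\mathsf C}_\varepsilon(\mu)\le 2NA$ for every $\varepsilon$. Furthermore, when $M$ is given explicitly with rational probabilities, finding such a policy is in PPAD.*

The bound is tight up to a factor of $4$. In a complete $A$-ary tree with $A\ge2$ and singleton cells, the last layer has at least $NA/2$ pairs, and each is reached surely by some target.

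The proof is in Appendix B. It assigns reward $1/\mu_h(\phi,a)$ to each pair and finds a policy that is nearly optimal for this reward in its own aggregated model.

### 3.2 A General Reduction from Games

We next show that the fixed point problem cannot be avoided. A *game on $n$ bits* is a map $v:\{\pm1\}^n\to[-1,1]^n$, presented as
$$v(w)=\sum_{\tau=1}^n\beta_\tau\,u_\tau(w_1,\dots,w_\tau).$$
Here $\beta$ is a probability vector and each $u_\tau$ takes values in $[-1,1]^n$. The coordinate $v_i$ measures how much bit $i$ prefers $+1$ to $-1$.

**Definition 2 (Regret).** For a distribution $\lambda$ on $\{\pm1\}^n$, let $p=\mathbb E_\lambda[w]$ and $y=\mathbb E_\lambda[v(w)]$. With $\operatorname{sgn}0=+1$, define
$$\operatorname{Reg}(\lambda)=\sum_{i=1}^n\big(|y_i|-p_iy_i\big)=\sum_{i=1}^n2|y_i|\Pr_\lambda[w_i\ne\operatorname{sgn}y_i].$$

**Example 1 (The model $M(v,m)$).** The actions are $\pm1$. There are $m$ stages of $n+1$ layers each, followed by one last layer, so $H=m(n+1)+1$. Every state records its layer and an integer counter, which starts at $0$. A *node* $(t,c)$ consists of a stage $t$ and a possible counter value $c$ at its start. Each stage runs as follows.

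- **Writing.** In layer $\tau\le n$ of the stage, an episode that has not yet exited takes an action $w_\tau$. Its state records $w_1,\dots,w_{\tau-1}$. After the action, a fresh coin decides whether the episode continues or exits. The coin probabilities depend only on $\tau$. They are set so that, over the whole stage, a *direct exit* at step $\tau$ has probability $1/(2n)$ and a *feedback exit* at step $\tau$ has probability $\beta_\tau/2$. These probabilities sum to one.
- **Exits.** An exit leads to a *slot* $(i,a)\in[n]\times\{\pm1\}$ and draws a sign $s\in\{\pm1\}$. After a direct exit, the slot is $(\tau,w_\tau)$ and $s$ is uniform. After a feedback exit, the slot $(i,a)$ is uniform and $s$ has mean $\tfrac12a\,u_{\tau,i}(w_1,\dots,w_\tau)$.
- **Settlement.** The episode keeps $(i,a,s)$, whatever its actions, through layer $n+1$ of the stage. Then $s$ is added to the counter, and the slot and sign are erased.
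- **Aggregation.** A cell records the layer, the counter and the slot, if there is one. It omits the written prefix and the sign $s$.

The number of cells is at most $H(m+1)(2n+1)=O(H^2)$.

A logging policy defines a distribution $\lambda_{t,c}$ on $\{\pm1\}^n$ at each node. Conditionally on reaching $(t,c)$, it is the law of the string that the policy would write if no exit occurred before step $n$.

**Theorem 2.** *Let $\gamma>0$ and $m\ge512n^2/\gamma^2$, and let $\pi_b$ be any policy in $M(v,m)$. If $\operatorname{Reg}(\lambda_{t,c})\ge\gamma$ at every node, then*
$$\bar{\mathsf C}_{1/2}(d^{\pi_b})\ge\frac12\exp\left(\frac{m\gamma^2}{512n^2}\right).$$

We sketch the idea and give the proof in Appendix C. In the real model, the counter is a simple random walk under every policy. In the aggregated model, an episode that enters a slot directly inherits the bias of the logged episodes that entered it by feedback. A target can exploit this by writing $\operatorname{sgn}y_i$ at step $i$, and its counter then drifts upward in proportion to the logger's regret. After $m$ stages it lies in a tail that the data almost never reaches.

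### 3.3 Can the Logger Ignore the Aggregation?

The policy in Theorem 1 depends on $\Phi$. The one-bit case of Example 1 shows that it must.

**Proposition 1.** *For every large odd $H$, there is a two-action model with the following properties.*

*(a) The uniform logger has standard concentrability at most $4$.*

*(b) For every logging policy $\pi_b$, some aggregation with $O(H^2)$ cells has $\bar{\mathsf C}_{1/2}(d^{\pi_b})\ge2^{\Omega(H)}$.*

## 4 Main Lower Bounds for Logging

### 4.1 Known Transition Model

Suppose first that the collector has the full transition table. Minimizing $\mathsf C(d^{\pi_b})$ is then easy. One computes $\max_\pi d_h^\pi(x,a)$ for every pair by dynamic programming. A linear program then finds the occupancy measure that dominates the largest multiple of this vector.

**Theorem 3.** *Fix $\alpha\in(0,1)$. Given $M$ and $\Phi$ explicitly, it is PPAD-hard to find a Markov policy $\pi_b$ with*
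$$\bar{\mathsf C}_{1/2}(d^{\pi_b})\le 2NA\cdot2^{H^{1-\alpha}}.$$
*Furthermore, this holds for instances in which*

*(a) there are two actions, and every cell has at most two states;*

*(b) the uniform logger has standard concentrability at most $6$.*

The policy $\pi_b$ need not be constant on cells. Condition (1) can be checked by dynamic programming, so Theorems 1 and 3 show that achieving it is PPAD-complete. Achieving any bound between $2NA$ and $2NA\cdot2^{H^{1-\alpha}}$ is polynomial-time equivalent to it.

The proof, in Appendix D.1, applies Theorem 2 to a polymatrix game. There $v$ is affine, so the states need not store the written prefix and the model has polynomial size.

### 4.2 Unknown Transition Model

Now let the collector interact with an unknown model. It observes the true states, may change its policy at any time, and has unlimited computation. At the end it outputs a logging policy.

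**Theorem 4.** *There is a constant $\kappa>0$ such that the following holds for infinitely many $H$. There is a class of two-action models with horizon $H$ that share a state space and an aggregation with $O(H^2)$ cells. Suppose that an algorithm, on every model in the class, outputs with probability at least $2/3$ a policy $\pi_b$ with*
$$\bar{\mathsf C}_{1/2}(d^{\pi_b})\le2^{\kappa H^{1/4}}.$$
*Then it uses at least $2^{\kappa H^{1/4}}$ episodes on some model in the class.*

By Theorem 1, every model in this class has a logger with coefficient $O(H^2)$.

The main obstacle in the proof is correlation. The distributions $\lambda_{t,c}$ need not be products, and approximate correlated equilibria can be found with few queries (see Hart and Nisan, 2018). However, no-regret learning controls
$$\sum_i\big(|\mathbb E v_i|-\mathbb E[w_iv_i]\big),$$
whereas Definition 2 has $\mathbb E[w_i]\,\mathbb E[v_i]$ in the second term. Aggregation removes the covariance between the two.

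We use this to defeat correlation. Some bits compare the *mean* of another bit with fixed thresholds. Small regret forces these comparator bits to be nearly deterministic. A single string drawn from $\lambda$ then encodes a vector of means, and the game can evaluate an arbitrary Brouwer function at that vector. Appendix D.2 gives the details.

## 5 Upper Bound

The lower bounds require the collector to keep everything that the logging policy produces. Suppose instead that it may name a *source policy* $\sigma(\phi,a)$ for some of the cell-action pairs. To draw a sample in layer $h$, it picks one of that layer's sourced pairs uniformly. It runs the source until an episode visits the pair, and it keeps only that transition. We call the resulting general data distribution *curated*.

**Theorem 5.** *Let $\varepsilon,\delta\in(0,1)$. On any unknown model, Algorithm 1 uses $\widetilde O(N^2AH^2/\varepsilon^4)$ episodes and polynomial time. With probability at least $1-\delta$, it returns a curated distribution $\mu$ such that*

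*(a) $\bar{\mathsf C}_\varepsilon(\mu)\le NA$;*

*(b) each sample from $\mu_h$ costs $O(N/\varepsilon)$ episodes in expectation.*

The algorithm and its analysis are in Appendix E. It maintains an upper bound on the probability of reaching an unsourced pair in the aggregated model. It replaces a pair's source whenever that lowers the bound. The replacement changes one row of the aggregated kernel, so progress is never lost. With admissible data, a change of policy can alter many rows at once.

## 6 Conclusion

Small aggregated concentrability can always be achieved by a memoryless logging policy, but choosing that policy is an equilibrium problem. It is intractable both computationally and statistically, and it becomes tractable when the collector may curate. We close with some comments.

**Replay Buffers.** The output in Theorem 4 may be any weighted mixture of the policies that an exploration algorithm has run. Hence no choice of bonuses or recency weights makes such a mixture good on all models with polynomially many episodes. Theorems 2–4 also hold when each layer has its own logging policy.

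**Scope of the Lower Bounds.** Our lower bounds concern the aggregated concentrability of pooled transitions. They do not make online RL with a $Q^\star$-preserving aggregation hard, since that problem is tractable (Dong et al., 2019). They also do not constrain an evaluator who knows which policy produced each transition, because that evaluator can curate afterwards.

**Remaining Gaps.** We do not know whether the exponent $1/4$ in Theorem 4 is optimal. The models in that theorem store the written prefix, so every logger also has large standard concentrability in them. It is open whether polynomially many episodes suffice, computation aside, when the uniform logger has small standard concentrability.

## Appendix A. Related Works

**Aggregated Concentrability.** Weighted aggregated models are classical (Li et al., 2006). Their concentrability is implicit in Xie and Jiang (2021) and was isolated by Jia et al. (2024), the work closest to ours. Amortila et al. (2026) extend it to linear features. These papers analyze a given data distribution. We know of no earlier result on the complexity of choosing one.

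**Design of Logging Policies.** The best achievable standard coefficient is the coverability of Xie et al. (2023). Jin et al. (2020), Li et al. (2024) and Amortila et al. (2024) give efficient methods for collecting well-covered data. The inverse-occupancy reward in Theorem 1 comes from this literature and ultimately from Kiefer and Wolfowitz (1960). Douglas et al. (2026) design loggers for importance weighting. Zanette (2021) shows that with linear features and discounting, every small nonadaptive design can fail. In our setting a good design always exists, and adaptivity does not suffice to find it.

**Fixed Points and Hardness.** Fixed point arguments for policies that are optimal against their own data appear in de Farias and Van Roy (2000), Perkins and Pendrith (2002), Van Roy (2006) and Jehiel and Samet (2007). Theorem 1 applies that idea to a design objective.

Daskalakis et al. (2023) prove PPAD-hardness for stationary equilibria of multi-agent stochastic games. Tewolde et al. (2023) prove CLS-completeness results for one agent with imperfect recall. Both restrict the memory of the solution, while our lower bounds place no such restriction on the logger's occupancy measure. Our comparator bits adapt a device of Daskalakis et al. (2009).

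**Optimistic Updates.** Algorithm 1 is a batched, reward-free form of Delayed Q-learning (Strehl et al., 2006). Dong et al. (2019) show that optimistic Q-learning tolerates aggregation. We add the observation that the sources of the last updates define a distribution with small aggregated concentrability.

## Appendix B. Proof of Theorem 1

Delete all unreachable states and any cells that become empty. This can only decrease $N$. Let $\xi=1/(4AH)$, and let $\mathcal K$ be the polytope of randomized Markov policies that are constant on cells and satisfy $\pi(a\mid\phi)\ge\xi$ everywhere.

For $\pi\in\mathcal K$, write $\mu^\pi=d^\pi$. Let $t_{\min}$ be the smallest nonzero entry of $T$ and $\rho$. Then
$$\mu_h^\pi(\phi,a)\ge\mu_{\min}:=(\xi t_{\min})^H\qquad\text{for all }h,\ \phi\in\Phi_h,\ a.$$

**Lemma 1.** *For $\pi\in\mathcal K$, the occupancy measure of $\pi$ in $\bar M(\mu^\pi)$ equals $\mu_h^\pi(\phi,a)$.*

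**Proof.** The two agree in layer $1$. By the definition of $\bar T$,
$$\sum_{\phi,a}\mu_h^\pi(\phi,a)\,\bar T(\phi'\mid\phi,a)=\sum_{x,a}d_h^\pi(x,a)\,T(\phi'\mid x,a)=d_{h+1}^\pi(\phi').$$
Multiplying by $\pi(a'\mid\phi')$ gives the induction step. ∎

Equip $\bar M(\mu^\pi)$ with the reward $1/\mu_h^\pi(\phi,a)$. Let $J_\pi(\pi')$ be the value of a policy $\pi'$ in this MDP, so that $J_\pi(\pi')$ is the left side of (1) for target $\pi'$. Let $Q_\pi$ be the action-value function of $\pi$ itself. Lemma 1 gives $J_\pi(\pi)=NA$. Also $0\le Q_\pi\le Q_{\max}:=H/\mu_{\min}$.

Define $\Gamma(\pi)$ as the Euclidean projection of $\pi+Q_\pi$ onto $\mathcal K$, and set
$$\zeta=\frac1{2H(2+AQ_{\max})}.$$

**Lemma 2.** *If $\pi\in\mathcal K$ and $\|\Gamma(\pi)-\pi\|_\infty\le\zeta$, then $\mu^\pi$ satisfies (1).*

**Proof.** The projection acts on each cell separately. Fix a cell, and let $\pi$, $\Gamma$ and $Q$ denote the corresponding vectors in $\mathbb R^A$. For every feasible $q$, the projection inequality gives $\langle\pi+Q-\Gamma,\,q-\Gamma\rangle\le0$. Hence
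$$\langle Q,q-\pi\rangle\le\langle\Gamma-\pi,q-\Gamma\rangle+\langle Q,\Gamma-\pi\rangle\le\zeta(2+AQ_{\max})=\frac1{2H}.$$
The performance difference identity in $\bar M(\mu^\pi)$ now yields $J_\pi(\pi'')\le NA+\frac12$ for all $\pi''\in\mathcal K$.

Given $\pi'\in\Pi_\Phi$, take $\pi''=(1-\frac1{4H})\pi'+\frac1{4H}\mathrm{Unif}(\mathcal A)$, which lies in $\mathcal K$. Every aggregated trajectory has probability under $\pi''$ at least $(1-\frac1{4H})^H\ge\frac34$ times its probability under $\pi'$. The rewards are nonnegative, so
$$J_\pi(\pi')\le\tfrac43\left(NA+\tfrac12\right)\le2NA.\qquad∎$$

**Proof of Theorem 1.** The occupancies $d^\pi$ are polynomials in $\pi$, and all denominators above are at least $\mu_{\min}$. So $\Gamma:\mathcal K\to\mathcal K$ is continuous and has a fixed point by Brouwer's theorem. Lemma 2 gives (1). Each term of (1) is then at most $2NA$, which bounds every ratio in Definition 1.

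For membership in PPAD, we use Proposition 2.2 of Etessami and Yannakakis (2010). It applies to self-maps of explicitly given rational polytopes that can be evaluated exactly in polynomial time and have Lipschitz constant $2^{\mathrm{poly}}$. For such maps, finding a point that moves by at most $\zeta$, with $\zeta$ given in binary, is in PPAD.

We evaluate $\Gamma$ by a forward recursion for $d^\pi$, divisions to obtain $\bar T$ and the rewards, a backward recursion for $Q_\pi$, and projections onto simplices. All numbers have polynomial bit length.

For the Lipschitz bound, note that $\|d_h^\pi-d_h^{\pi'}\|_1\le HA\|\pi-\pi'\|_\infty$. Hence $\bar T$ and the rewards are Lipschitz in $\pi$ with constant $\mathrm{poly}(H,A,1/\mu_{\min})$. By the simulation lemma, so is $Q_\pi$. Projection is nonexpansive, and both $1/\mu_{\min}$ and $1/\zeta$ are $2^{\mathrm{poly}}$. The proposition therefore applies, and Lemma 2 finishes the proof. ∎

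## Appendix C. Proofs of Theorem 2 and Proposition 1

Fix a policy $\pi_b$ in $M(v,m)$, and let $\mu=d^{\pi_b}$.

**Lemma 3.** *Under every policy, the sign $s$ of a stage is uniform conditionally on the earlier stages, the written prefix, and the time and kind of the exit. In particular, the counter is a simple random walk.*

**Proof.** After a direct exit, this holds by definition. After a feedback exit, the conditional mean of $s$ is the average of $\frac12a\,u_{\tau,i}$ over a uniform $(i,a)$, which is zero. ∎

**Lemma 4.** *There is a target $\pi\in\Pi_\Phi$ such that, in $\bar M(\mu)$, the counter increment from each node $(t,c)$ has mean at least $\operatorname{Reg}(\lambda_{t,c})/(8n)$.*

**Proof.** Fix a node and condition on $\pi_b$ reaching it. Let $w\sim\lambda_{t,c}$ be the string that $\pi_b$ would write without an early exit, and let $p$ and $y$ be as in Definition 2. The string $w$ is independent of the exit coins of this stage. An episode that exits at step $\tau$ has written $w_1,\dots,w_\tau$.

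In the settlement layer, we therefore have
$$\Pr[\text{slot}=(i,a)]=\frac1{2n}\cdot\frac{1+ap_i}2+\frac12\cdot\frac1{2n}=\frac{2+ap_i}{4n}$$
and
$$\mathbb E\big[s\,\mathbb 1\{\text{slot}=(i,a)\}\big]=\sum_\tau\frac{\beta_\tau}2\cdot\frac1{2n}\cdot\frac a2\,\mathbb E[u_{\tau,i}]=\frac{ay_i}{8n}.$$
So the $\mu$-mean of $s$ in the settlement cell of slot $(i,a)$ is
$$g_{i,a}=\frac{ay_i}{2(2+ap_i)}.$$

The logger's action in this cell may depend on $s$. By averaging, some action of positive $\mu$-mass has conditional mean of $s$ at least $g_{i,a}$. Let $\pi$ take that action. In the writing cell of step $i$, let $\pi$ take $a_i=\operatorname{sgn}y_i$. Its other actions are arbitrary.

Before the settlement layer, the law of the next cell depends only on the current cell and the action. These rows of $\bar T$ thus do not depend on $\mu$. In $\bar M(\mu)$, the policy $\pi$ reaches slot $(i,a_i)$ with probability $3/(4n)$ and slot $(i,-a_i)$ with probability $1/(4n)$.

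Put $q_i=a_ip_i\in[-1,1]$. The mean increment is at least
$$\sum_i\frac{|y_i|}{8n}\left(\frac3{2+q_i}-\frac1{2-q_i}\right)=\sum_i\frac{|y_i|}{8n}\cdot\frac{4(1-q_i)}{4-q_i^2}\ge\sum_i\frac{|y_i|(1-q_i)}{8n}=\frac{\operatorname{Reg}(\lambda_{t,c})}{8n}.$$
Different nodes use disjoint cells, so these choices define a single $\pi\in\Pi_\Phi$. ∎

**Proof of Theorem 2.** Let $\Delta=\gamma/(8n)$, so that $m\Delta^2/8=m\gamma^2/(512n^2)\ge1$. Let $\mathcal I$ be the set of last-layer cells with counter at least $m\Delta/2$.

Under the target of Lemma 4, the final counter in $\bar M(\mu)$ stochastically dominates a sum of $m$ independent signs of mean $\Delta$. Hoeffding's inequality gives
$$\bar d_H^\pi(\mathcal I)\ge1-e^{-m\Delta^2/8}\ge\tfrac12.$$
By Lemma 3 and the same inequality, $\mu_H(\mathcal I)\le e^{-m\Delta^2/8}$. Using $\mathcal I$ in Definition 1 proves the theorem. ∎

The proof uses $\mu$ only in the settlement layers and the last layer. It therefore also covers a different logging policy in each layer, with $\lambda_{t,c}$ taken from the policy that supplies the settlement layer of stage $t$. It also allows the game to vary from node to node.

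**Proof of Proposition 1.** Take $n=1$ and $H=2m+1$. Let the state after an exit record the kind of exit, a label $b\in\{\pm1\}$, and $s$. After a direct exit, $b=w_1$ and $s$ is uniform. After a feedback exit, $b$ is uniform and $s$ has mean $b/2$.

A policy affects only the probabilities of the direct-exit states, and it can at most double them relative to the uniform logger. The choice of action costs another factor of $2$. This proves (a).

Given $\pi_b$, let $p_{t,c}$ be the mean of its action at node $(t,c)$, and set $o_{t,c}=-\operatorname{sgn}p_{t,c}$. At this node, assign direct-exit states to slot $b$ and feedback-exit states to slot $o_{t,c}b$. Aggregate by layer, counter and slot.

The computation in Lemma 4 now applies with the constant game $v\equiv o_{t,c}$, whose regret is $1+|p_{t,c}|\ge1$. For $m\ge512$, the proof of Theorem 2 gives $\bar{\mathsf C}_{1/2}(d^{\pi_b})\ge\frac12e^{m/512}$. ∎

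## Appendix D. Missing Details from Section 4

### D.1 Proof of Theorem 3

In a polymatrix game, each player's payoff is a sum of terms, each involving that player and one other player. We use the following result.

**Fact 1 (Rubinstein, 2018).** *There is a constant $\varepsilon_0>0$ for which the following problem is PPAD-hard. Given a polymatrix game in which every player has two actions and total payoff in $[0,1]$, find independent mixed strategies from which no player can gain more than $\varepsilon_0$ by deviating.*

**The model.** Take such a game with $n$ players and actions $\pm1$. By adding dummy players, we may assume that $n$ is large. Player $i$'s gain from playing $+1$ instead of $-1$ has the form
$$G_i(w)=b_i+\sum_jB_{ij}w_j,\qquad B_{ii}=0.$$
Since $|G_i|\le1$ on the cube, we have $|b_i|+\sum_j|B_{ij}|\le1$.

Set $\beta_\tau=1/n$ and $u_{\tau,i}=b_i/n+B_{i\tau}w_\tau\in[-1,1]$. Then $v=G/n$. Each $u_\tau$ depends only on the current action, so we drop the prefix from the writing states. This does not affect Theorem 2. Every cell now has at most two states, which proves (a).

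Let $\gamma=\varepsilon_0/n$ and $m=n^{\lceil6/\alpha\rceil}$. The model $M(v,m)$ can be written down in polynomial time.

**Standard concentrability.** By Lemma 3, the probabilities of the writing states and the last-layer states do not depend on the policy. The probability of a slot state has a direct part and a feedback part. Under any policy, the direct part is at most twice its value under the uniform logger. The feedback part is at most three times its uniform value, because each value of $s$ has conditional probability in $[\frac14,\frac34]$. The choice of action costs a factor of $2$. This proves (b).

**Recovering an equilibrium.** We have $m\gamma^2/(512n^2)=\Omega(m/n^4)$. On the other hand, $H\le3mn$ and $m^\alpha\ge n^6$, so
$$\log\big(2NA\cdot2^{H^{1-\alpha}}\big)=O\big(\log m+nm^{1-\alpha}\big)=O(m/n^5).$$
For large $n$, Theorem 2 shows that any solution $\pi_b$ has a node with $\operatorname{Reg}(\lambda_{t,c})<\gamma$.

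Let $p$ be the mean of $\lambda_{t,c}$. Since $G$ is affine, $y=G(p)/n$, and hence
$$\sum_i\big(|G_i(p)|-p_iG_i(p)\big)<\varepsilon_0.$$
The $i$-th term is twice the best gain from deviation for player $i$, when the players mix independently with means $p$. So $p$ solves the problem in Fact 1.

The entries of $p$ are the mean actions of $\pi_b$ at the node's writing states. There are at most $m^2$ nodes, and we can test them all. ∎

### D.2 Proof of Theorem 4

We use the randomized version of a lower bound of Hirsch et al. (1989).

**Fact 2 (Babichenko, 2016).** *There are constants $\Lambda,\varepsilon_1>0$ with the following property. Suppose that a randomized algorithm has query access to a map $f:[0,1]^D\to[0,1]^D$ that is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$. If, for every such $f$, it finds with probability at least $1/2$ a point $\theta$ with $\|f(\theta)-\theta\|_\infty\le\varepsilon_1$, then it makes $2^{\Omega(D)}$ queries in the worst case.*

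Fix the constants
$$\ell=\lceil12\Lambda/\varepsilon_1\rceil,\qquad\gamma=\min\big\{\varepsilon_1/(6\ell),\,(\varepsilon_1/6)^2\big\}.$$

Given $f$, we define a game on $n=D(\ell+1)$ bits. For each $j\in[D]$, it has a *value bit* $w_j$ and *comparator bits* $w_{j,1},\dots,w_{j,\ell}$. Let $z(w)\in[0,1]^D$ have coordinates $z_j(w)=\frac1\ell\,\#\{r:w_{j,r}=+1\}$. Set
$$v_j(w)=f_j(z(w))-\frac{1+w_j}2,\qquad v_{j,r}(w)=\frac{1+w_j}2-\frac{r-1/2}\ell.$$
All coordinates lie in $[-1,1]$. We present the game with $\beta_n=1$ and $u_n=v$.

**Lemma 5.** *Let $\lambda$ be any distribution with $\operatorname{Reg}(\lambda)<\gamma$, and let $\theta_j=\Pr_\lambda[w_j=+1]$. Then $\|f(\theta)-\theta\|_\infty\le\varepsilon_1/2$.*

**Proof.** For a comparator bit, $y_{j,r}=\theta_j-(r-\frac12)/\ell$. Call the bit *decided* if $|y_{j,r}|\ge1/(2\ell)$. For each $j$, at most one comparator is undecided.

A decided comparator contributes at least $\Pr[w_{j,r}\ne\operatorname{sgn}y_{j,r}]/\ell$ to the regret. By a union bound, with probability at least $1-\ell\gamma$, every decided comparator equals $\operatorname{sgn}y_{j,r}$.

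The number of indices $r$ with $y_{j,r}\ge0$ is within $\frac12$ of $\ell\theta_j$. On the event above, we therefore have $\|z(w)-\theta\|_\infty\le2/\ell$. It follows that
$$\big\|\mathbb E f(z(w))-f(\theta)\big\|_\infty\le2\Lambda/\ell+\ell\gamma\le\varepsilon_1/3.$$

For a value bit, $y_j=\mathbb Ef_j(z(w))-\theta_j$. If $y_j\ge0$, then $\Pr[w_j=-1]=1-\theta_j\ge y_j$. If $y_j<0$, then $\Pr[w_j=+1]=\theta_j\ge|y_j|$. In both cases the bit contributes at least $2y_j^2$ to the regret, so $|y_j|\le\sqrt\gamma\le\varepsilon_1/6$. Adding the two bounds proves the lemma. ∎

**Lemma 6.** *For any given policy $\pi_b$ and any node $(t,c)$, a sample from $\lambda_{t,c}$ can be drawn with at most $m$ queries to $f$.*

**Proof.** The node may be exponentially rare, so we avoid rejection sampling. By Lemma 3, an episode can be generated by first drawing all stage signs as independent fair coins. In each stage, we then run $\pi_b$ and the exit coins as usual. At a feedback exit with sign $s$, we draw the slot $(i,a)$ with its conditional probability
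$$\frac1{2n}\left(1+\frac{s\,a\,v_i(w)}2\right).$$
This takes one query to $f$.

To condition on the node, draw the first $t-1$ signs uniformly among the sequences with sum $c$. Generate these stages as described, and then run $\pi_b$ through stage $t$ with no exit before step $n$. ∎

**Proof of Theorem 4.** Take $m=n^3$, so that $D=\Theta(n)=\Theta(H^{1/4})$. The class consists of the models $M(v,m)$, as $f$ ranges over the maps in Fact 2. Neither the state space nor the aggregation depends on $f$.

Suppose that an algorithm meets the guarantee of the theorem using at most $E$ episodes. Given query access to $f$, we simulate it with at most $m$ queries per episode. With probability at least $2/3$, its output satisfies $\bar{\mathsf C}_{1/2}(d^{\pi_b})\le2^{\kappa H^{1/4}}$.

For small $\kappa$ and large $D$, this bound is below $\frac12\exp(n\gamma^2/512)$. Theorem 2 then gives a node with regret below $\gamma$. By Lemma 5, the vector $\theta$ of that node satisfies $\|f(\theta)-\theta\|_\infty\le\varepsilon_1/2$.

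Using Lemma 6, draw $O(\log m)$ samples at each of the at most $m^2$ nodes. By Hoeffding's inequality and a union bound, with probability at least $5/6$, all the empirical vectors $\hat\theta$ satisfy
$$\|\hat\theta-\theta\|_\infty\le\frac{\varepsilon_1}{2(\Lambda+1)}.$$
At the good node, this implies $\|f(\hat\theta)-\hat\theta\|_\infty\le\varepsilon_1$. One further query per node identifies such a point.

This procedure succeeds with probability at least $1/2$ and makes $mE+O(m^3\log m)$ queries. Since $m$ is polynomial in $D$, Fact 2 gives $E\ge2^{\Omega(D)}=2^{\Omega(H^{1/4})}$. Decreasing $\kappa$ if necessary completes the proof. ∎

## Appendix E. Upper Bound for Curated Data

### E.1 Algorithm

Set
$$R=\left\lfloor\frac{2NA}\varepsilon\right\rfloor+1,\qquad\eta=\frac\varepsilon{8H},\qquad k=\left\lceil\frac{\log(4RN/\delta)}{2\eta^2}\right\rceil,\qquad K=\left\lceil\frac{8Nk}\varepsilon\right\rceil.$$

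> **Algorithm 1.** Start with $U(\phi,a)=1$ for all pairs and with no sources. Repeat the following round.
>
> 1. Let $V(\phi)=\max_aU(\phi,a)$, with $V=0$ beyond layer $H$. Let $\pi\in\Pi_\Phi$ be greedy for $U$.
> 2. Run $\pi$ for $K$ episodes.
> 3. For each pair $(\phi,a)$ with at least $k$ visits, let $Y$ be $\eta$ plus the average of $V$ at the next cell over the first $k$ visits. If $Y<U(\phi,a)$, set $U(\phi,a)=Y$ and $\sigma(\phi,a)=\pi$.
> 4. If $\sum_{\phi,a}U(\phi,a)$ fell by less than $\varepsilon/2$ in this round, return the curated distribution with sources $\sigma$.

### E.2 Proof of Theorem 5

The table $U$ is nonincreasing and stays in $[0,1]$. There are thus at most $R$ rounds, and at most $RK=\widetilde O(N^2AH^2/\varepsilon^4)$ episodes.

**The good event.** Let $P^\pi V(\phi,a)$ be the mean of $V$ at the next cell, given that $\pi$ visits $(\phi,a)$. Fix a round, condition on the earlier rounds, and fix one of the $N$ pairs $(\phi,\pi(\phi))$. Extend the round to an infinite sequence of episodes, so that the next cells at successive visits are i.i.d. Hoeffding's inequality and the Chernoff bounds give the following.

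- The average over the first $k$ visits is within $\eta$ of $P^\pi V(\phi,a)$, except with probability $2e^{-2k\eta^2}\le\delta/(2RN)$.
- If $d^\pi(\phi,a)\ge\varepsilon/(4N)$, the pair has at least $k$ visits in $K$ episodes, except with probability $e^{-k/4}\le\delta/(4RN)$.
- If $d^\pi(\phi,a)<k/(2K)$, the pair has fewer than $k$ visits in $K$ episodes, except with probability $e^{-k/6}\le\delta/(4RN)$.

With probability at least $1-\delta$, no exception occurs in any round. We assume this from now on. By the third item, every source visits its pair with probability at least $k/(2K)=\Omega(\varepsilon/N)$. This proves (b).

**The final values are small.** Let $U$, $V$ and $\pi$ be as at the start of the last round. Let $U'$ be the final table and $V'=\max_aU'$.

A pair with $d^\pi(\phi,a)\ge\varepsilon/(4N)$ satisfies $U'\le Y\le P^\pi V+2\eta$. The other pairs have total occupancy at most $\varepsilon/4$. Telescoping along an episode of $\pi$ gives
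$$\mathbb E_\rho V(\phi_1)=\sum_{\phi,a}d^\pi(\phi,a)\,(U-P^\pi V)(\phi,a)\le\sum_{\phi,a}(U-U')(\phi,a)+2\eta H+\frac\varepsilon4<\varepsilon.$$
Since $V'\le V$, we also have $\mathbb E_\rho V'(\phi_1)<\varepsilon$.

**The values certify coverage.** For a sourced pair, the row of $\bar T$ in $\bar M(\mu)$ is the law of the next cell when its source visits that pair. At the pair's last update, $Y$ was at least the mean of that round's $V$ under this row. The values have only decreased since then, so
$$U'(\phi,a)\ge\sum_{\phi'}\bar T(\phi'\mid\phi,a)\,V'(\phi').$$
For an unsourced pair, $U'(\phi,a)=1$. By backward induction, any policy started at $\phi$ in $\bar M(\mu)$ uses an unsourced pair with probability at most $V'(\phi)$. From the initial distribution, this probability is less than $\varepsilon$. In particular, every layer contains a sourced pair, so $\mu$ is well defined.

Finally, let $\pi\in\Pi_\Phi$ be any target, and let $\mathcal I\subseteq\Phi_h$ satisfy $\bar d_h^\pi(\mathcal I)\ge\varepsilon$. Then $(\phi,\pi(\phi))$ is sourced for some $\phi\in\mathcal I$. This pair has $\mu_h$-mass at least $1/(NA)$, so the ratio in Definition 1 is at most $NA$. This proves (a). ∎
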